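# A LOWER BOUND FOR VECTOR LABELS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be a known triangulation of the $n$-simplex with $m$ vertices, and let $f$ be a continuous self-map that is linear on the simplices of $T$. Eaves' algorithm finds a fixed point with at most $m$ evaluations of $f$. For each fixed $n\ge3$ we give triangulations on which every deterministic algorithm needs $\Omega(m)$ evaluations in the worst case. On the same triangulations, the simplex promised by Sperner's Lemma can always be found by reading $O(\log m)$ labels. For $n\ge5$ we obtain this gap against randomized algorithms as well. The case $n=3$ gives a tight linear bound for deterministically finding a crossing of two polygonal paths with equally many segments.

## 1. Introduction

By hiding a pairing in the values of a piecewise linear map, we prove the two theorems below.

Throughout, $T$ triangulates an $n$-simplex $C$, and $f:C\to C$ is continuous and linear (that is, affine) on each simplex of $T$. An algorithm knows $T$, and it learns about $f$ only by evaluating it at vertices. It must name a *fixed simplex*, meaning an $n$-simplex of $T$ that contains a fixed point. As in Eaves [7], $f$ is *nondegenerate* if all its fixed points are interior to $n$-simplices. A *Sperner labeling* gives each vertex the name of a corner of the smallest face of $C$ containing it. Logarithms are to base 2.

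**Theorem 1:** Let $n\ge3$ and $k\ge1$. The $n$-simplex has a triangulation with $m=12k+n+9$ vertices on which the following hold.

1. A completely labeled simplex of any Sperner labeling can be found deterministically by reading at most $2\lceil\log m\rceil$ labels.
2. Every deterministic algorithm for finding a fixed simplex makes at least $k$ evaluations in the worst case, even if $f$ is known to be nondegenerate and to have exactly one fixed point.

**Theorem 2:** Let $n\ge5$ and $N\ge1$. The $n$-simplex has a triangulation with $m=56N+n+29$ vertices on which the following hold.

1. A completely labeled simplex of any Sperner labeling can be found deterministically by reading at most $14\log m$ labels.
2. For every randomized algorithm making at most $k$ evaluations, there is a nondegenerate $f$ with exactly one fixed point on which it succeeds with probability at most $(k+1)/(N+1)$.

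The algorithm of [7] labels a vertex $v$ with the vector $f(v)-v$, and it need not evaluate any vertex twice. Thus, over general triangulations of fixed dimension $n\ge3$, no deterministic method improves its worst-case number of evaluations by more than a constant factor. The dimension cannot be lowered: for $n\le2$ and nondegenerate $f$, $O(\sqrt m)$ evaluations suffice (Section 5).

The proof of Theorem 1 also gives a statement about the plane.

**Corollary:** In a rectangle, let a polygonal path of $m_1$ segments join the top to the bottom, and let one of $m_2$ segments join the left side to the right. Each path may cross itself. A deterministic algorithm that reads vertices by their indices, and finds a segment of one path meeting a segment of the other, must read at least $(\min(m_1,m_2)-12)/6$ vertices in the worst case. This is so even if the paths meet only once.

Earlier lower bounds for fixed points and Sperner's Lemma in fixed dimension concern grids, where the order is $m^{1-1/n}$ (see [3]–[6], [10]). For general triangulations, Friedl, Ivanyos, Santha and Verhoeven [8] give an upper bound in terms of separators. We know of no earlier linear lower bound for a triangulated convex set of fixed dimension. Our examples also differ from grids in that integer labels on them are easy.

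The closest work concerns crossing curves. Adler, Daskalakis and Demaine [1] studied computational forms of the Jordan curve theorem. Hollender, Maystre and Risse [11] reduced the problem Unique End of Potential Line to finding a crossing. Our paths, like theirs, run through checkpoints that do not depend on the instance. Their checkpoints are indexed by pairs of nodes, so the bound transferred is at most of the order of the square root of the number of segments. Ours use a constant number of segments for each hidden item.

## 2. Pairing Principle

Both proofs use the difficulty of finding the element left over when an odd set is paired off. Arguments of this kind are standard (see [2]). We need two versions. In each, a *question* names an element, and the answer is its partner or the statement that it is alone.

For the first version, list the *stations* $1,\dots,2k+1$. Delete two stations that are neighbors in the current list, call them a pair, and repeat until one station remains. Call the outcome a *nested pairing*. If $\{g,h\}$ is a pair, the stations between $g$ and $h$ are paired among themselves. In particular $h-g$ is odd, and the lone station is not between $g$ and $h$.

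**Lemma 1:** A deterministic algorithm that names the lone station of every nested pairing asks at least $k$ questions in the worst case.

*Proof.* Build the pairing as the questions arrive. When a station still in the list is named, delete it together with a neighbor. After at most $k-1$ questions, the list has odd length at least three. The pairing can then be completed so as to leave the first station of the list alone, and also so as to leave the last. ∎

For the second version, take $N+1$ *rows* and $N$ *columns*. Choose a lone row, and a bijection between the other rows and the columns, uniformly at random.

**Lemma 2:** An algorithm asking at most $k$ questions names the lone row with probability at most $(k+1)/(N+1)$.

*Proof.* By averaging, assume the algorithm deterministic, and use induction on $k$. The cases $k=0$ and $k\ge N$ are clear. If the first answer reveals a pair, what remains is a uniform instance with $N$ rows, on which the chance of success is at most $k/N$. The first answer fails to reveal a pair with probability at most $1/(N+1)$. The total chance is therefore at most
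$$\frac1{N+1}+\frac N{N+1}\cdot\frac kN=\frac{k+1}{N+1}.\qquad∎$$

## 3. Joins and Cones

Write points of $C$ in barycentric coordinates. Let $\Delta_1,\Delta_2$ be complementary faces of $C$, with triangulations $T_1,T_2$. Their *join* $T=T_1*T_2$ triangulates $C$. Its $n$-simplices are the convex hulls of a maximal simplex of $T_1$ and a maximal simplex of $T_2$.

A Sperner labeling of $T$ restricts to Sperner labelings of $T_1$ and $T_2$. A completely labeled simplex of $T$ can therefore be found by finding one in each factor separately.

Vector labels let the factors interact. The next lemma is a form of the familiar passage from intersections to fixed points (compare [13], and the use of two complementary faces in [9]).

**Lemma 3:** Let
$$\alpha=(\alpha_1,\alpha_2):\Delta_1\to\Delta_1\times\Delta_2,\qquad \beta=(\beta_1,\beta_2):\Delta_2\to\Delta_1\times\Delta_2$$
be linear on the simplices of $T_1$ and $T_2$, respectively. For all vertices $v$ of $T_1$ and $w$ of $T_2$, suppose that $\alpha_1(v)$ lies in the smallest face of $C$ containing $v$, and $\beta_2(w)$ in the smallest face containing $w$. Let $\delta$ be the least positive coordinate of any vertex of $T$. Define
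$$f(v)=v+\delta(\alpha_2(v)-\alpha_1(v)),\qquad f(w)=w+\delta(\beta_1(w)-\beta_2(w)),$$
and extend linearly on $T$. Then $f$ maps $C$ into $C$, and its fixed points are exactly the points $(s+t)/2$ with $\alpha(s)=\beta(t)$.

*Proof.* The coordinates of $f(v)$ sum to 1. They are nonnegative, because $\alpha_1(v)$ vanishes wherever $v$ does and the other coordinates of $v$ are at least $\delta$. The same holds for $f(w)$.

For $z=\lambda s+(1-\lambda)t$, with $s\in\Delta_1$ and $t\in\Delta_2$, we have
$$\frac{f(z)-z}{\delta}=\big[(1-\lambda)\beta_1(t)-\lambda\alpha_1(s)\big]+\big[\lambda\alpha_2(s)-(1-\lambda)\beta_2(t)\big].\tag{1}$$
The brackets occupy disjoint sets of coordinates, and the coordinates of the first sum to $1-2\lambda$. So (1) vanishes exactly when $\lambda=1/2$ and $\alpha(s)=\beta(t)$. ∎

Such a fixed point is interior to an $n$-simplex when $s$ and $t$ are interior to maximal simplices of $T_1$ and $T_2$.

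The following construction raises the dimension at the cost of one vertex. Suppose we have finitely many nondegenerate maps $f$ on $T$, each with one fixed point. Form the cone over $T$ with a new apex $a$. Fix $r\in C$ and $0<\eta<1$, and put
$$f'(v)=(1-\eta)f(v)+\eta a\quad(v\text{ a vertex of }T),\qquad f'(a)=r.$$
A point $(1-\mu)x+\mu a$, with $x\in C$, is fixed by $f'$ exactly when
$$\mu=\eta/(1+\eta)\quad\text{and}\quad x=(1-\eta)f(x)+\eta r.$$

On the fixed simplex $S$ of $f$, the affine map $f-\mathrm{id}$ has a single, interior zero, so its linear part is invertible. Off the interior of $S$, the map $f-\mathrm{id}$ is bounded away from zero. Hence, for one sufficiently small $\eta$, each $f'$ has exactly one fixed point, and it is interior to the cone over $S$.

An evaluation of $f'$ costs at most one evaluation of $f$. Coning adds nothing to the cost of Sperner's Lemma, since the label of $a$ is forced. It therefore suffices to prove Theorem 1 for $n=3$ and Theorem 2 for $n=5$.

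## 4. The First Theorem and Proof

Put $N=2k+1$ and fix a nested pairing of $1,\dots,N$ with lone station $g^*$. We draw two paths in the rectangle $[0,4N+4]\times[-N-2,N+2]$. They exchange heights at every station, but they meet only at $g^*$.

The *checkpoints* are the points $(4g+2,\pm1)$ for $0\le g\le N$. Each station $g$ has two arcs.

- The *rising arc* $U_g$ is the segment from $(4g-2,-1)$ to $(4g+2,1)$.
- The *falling arc* $F_g$ has five segments and runs from $(4g-2,1)$ to $(4g+2,-1)$.

The arc $F_{g^*}$ is straight, divided into five equal parts. For a pair $g<h$, put $c=4g$, $d=4h$ and $H=h-g+1$, and give the falling arcs these successive vertices:
$$F_g:\ (c-2,1),\ (c-1,H+1),\ (d,H+1),\ (d,-H),\ (c+1,-H),\ (c+2,-1);$$
$$F_h:\ (d-2,1),\ (d-1,H),\ (c,H),\ (c,-H-1),\ (d+1,-H-1),\ (d+2,-1).$$

The path $\alpha$ runs from $(1,N+2)$ to $(2,1)$, follows $F_1,U_2,F_3,\dots,F_N$, and then goes to $(4N+3,-N-2)$. It has $6k+7$ segments.

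The path $\beta$ runs from $(0,-1)$ to $(2,-1)$, follows $U_1,F_2,U_3,\dots,U_N$, and then goes to $(4N+4,1)$. It has $6k+3$ segments.

The figure shows schematically the four arcs of one pair, with one path marked `a` and the other `b`. The box holds the arcs of the stations in between.

```
      aaaaaaaaaaaaaaaaaaaaaaaaa
      a   bbbbbbbbbbbbbbbbbb  a
      a   b    +-------+   b  a
  aaaaa   bbbbb|       |bbbb  aaaaaaaaa
          b    |   J   |      a
  bbbbbbbbb  aa|       |aaaaaaa   bbbbb
          b  a +-------+      a   b
          b  aaaaaaaaaaaaaaaaaa   b
          bbbbbbbbbbbbbbbbbbbbbbbbb
```

**Lemma 4:** The paths meet only at $(4g^*,0)$. Each passes through this point once, in the interior of a segment.

*Proof.* Let $I=\{g,\dots,h\}$ be a nonempty interval of stations that is a union of pairs, and set
$$B_I=[4g-2,\,4h+2]\times[-|I|-1,\,|I|+1].$$
We claim that the portions of $\alpha$ and $\beta$ formed by the arcs of $I$ are disjoint, lie in $B_I$, and meet its vertical sides only at their initial and final checkpoints. We use induction on $|I|$.

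If $g$ is not paired with $h$, then $I$ splits into two shorter intervals of the same kind. Their boxes overlap only on a vertical line. On that line the two portions have different checkpoints, and the claim follows.

Now let $\{g,h\}$ be a pair, with $c,d,H$ as above. Then $d\ge c+4$ and $H=|I|\ge2$. The four arcs of $g$ and $h$ lie in $B_I$ and meet its vertical sides as claimed. Since $h-g$ is odd, $F_g$ and $U_h$ belong to one path, and $U_g$ and $F_h$ to the other. We check the four possible intersections.

- $U_g$ and $U_h$ lie on distinct parallel lines.
- $F_g$ meets $[c-2,c+2]\times[-1,1]$ only at its own endpoints, so it misses $U_g$.
- $F_h$ meets $[d-2,d+2]\times[-1,1]$ only at its own endpoints, so it misses $U_h$.
- $F_h$ lies in $\{x\ge c,\ y\le H\}$, so it misses the first two segments of $F_g$. The other three segments of $F_g$ lie in
$$\big(\{d\}\times[-H,H+1]\big)\ \cup\ \big([c+1,d]\times[-H,-1]\big).$$
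The first two segments of $F_h$ have $x<d$ and $y\ge1$. Its last three have $x=c$, $y=-H-1$ and $x>d$, respectively. None of the five meets this set.

If $J=\{g+1,\dots,h-1\}$ is nonempty, the claim holds for it, with
$$B_J=[c+2,d-2]\times[-H+1,H-1].$$
Each of the four arcs meets $B_J$ only at the checkpoint where it joins its own path's portion for $J$. This completes the induction.

The stations before $g^*$ form a union of pairs, and so do those after it. Their arcs stay outside the strip $|x-4g^*|<2$ and reach its boundary only at their own checkpoints. Inside the strip, the straight arcs $F_{g^*}$ and $U_{g^*}$ cross at their midpoints.

Finally, the four end segments lie in $x\le2$ or $x\ge4N+2$, and they reach these lines only at their checkpoints. At either end, the segments of the two paths have $y$ of opposite signs. ∎

Now identify the rectangle with $\Delta_1\times\Delta_2$, where $\Delta_1,\Delta_2$ are opposite edges of a tetrahedron. Take $\Delta_1$ as the vertical factor, directed downward, and $\Delta_2$ as the horizontal factor, directed to the right. Divide them into $6k+7$ and $6k+3$ equal parts, and use these parts to parametrize the segments of $\alpha$ and $\beta$.

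The join $T$ has $m=12k+12$ vertices and does not depend on the pairing. Bisection on each of the two edges proves part 1 of Theorem 1.

By Lemmas 3 and 4, each nested pairing gives a nondegenerate $f$ with one fixed point, and the fixed simplex identifies $g^*$. The only vertices of the paths that depend on the pairing are the inner vertices of the falling arcs. Those of $F_g$ are determined by the answer to the question $g$. An evaluation of $f$ can thus be simulated by at most one question, and Lemma 1 proves part 2. ∎

For the Corollary we may assume $\min(m_1,m_2)\ge13$. Take $k=\lfloor(\min(m_1,m_2)-7)/6\rfloor$, and subdivide the first segment of each path to reach the required number of segments. Lemmas 1 and 4 again show that $k$ vertices must be read.

## 5. The Algorithm

We next adapt the separator method of [8] to vector labels. It gives the bound for $n\le2$ and will also give part 1 of Theorem 2. We use the theorem of Eaves [7] that a nondegenerate $f$ has an odd number of fixed points, and hence an odd number of fixed simplices.

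For a set $X$ of vertices, let $\partial X$ be the set of vertices outside $X$ that are joined to $X$ by an edge. Call $X$ *odd* if an odd number of fixed simplices have a vertex in $X$.

**Lemma 5:** For nondegenerate $f$, the values of $f$ on $\partial X$ determine whether $X$ is odd.

*Proof.* Let $f$ and $g$ be nondegenerate and agree on $\partial X$. Define $h$ to equal $g$ on $X$ and $f$ at the other vertices. Then $h=g$ on simplices meeting $X$, and $h=f$ on the rest, so $h$ is nondegenerate. Both $f$ and $h$ have an odd number of fixed simplices, and they have the same ones away from $X$. The numbers meeting $X$ for $f$ and for $g$ therefore have the same parity. ∎

Start with $X$ the set of all vertices, which is odd. Given an odd $X$ with $f$ known on $\partial X$, choose a nonempty $Z\subset X$ and evaluate $f$ on $Z$. A simplex meeting $X$ either has all its vertices in $Z\cup\partial X$, or meets exactly one component of the graph induced on $X\setminus Z$. If a simplex of the first kind is fixed, stop. Otherwise some component is odd. Lemma 5 identifies one, and we continue with it.

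For $n\le2$ the graph is planar. A planar graph on $\nu$ vertices has a set of at most $\sqrt{8\nu}$ vertices whose removal leaves components of at most $2\nu/3$ vertices [12]. Choosing such a set at each step costs $O(\sqrt m)$ evaluations in all.

Lemma 5 and the algorithm hold equally for Sperner labelings, with completely labeled simplices in place of fixed ones. Indeed, the Sperner condition is imposed vertex by vertex, and the number of completely labeled simplices is always odd.

## 6. The Second Theorem and Proof

We construct a curve and a hypersurface in $\mathbb R^4$ that record an arbitrary pairing of rows with columns.

Take rows $0,\dots,2N$ and columns $1,\dots,2N$. Pair each odd row with the column of the same number. Pair the $N+1$ even rows with the $N$ even columns as in Lemma 2, leaving a lone row $i^*$. Let $p_i$ be the partner of row $i$, with $p_{i^*}=0$, and let $q_j$ be the partner of column $j$. Put
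$$\varepsilon=1/8,\qquad R=4N+1,\qquad L=8R.$$

Define $\tau,p$ on $[-1,2N+1]$ and $\sigma,q$ on $[-L,L]$ as follows. For each row $i$ and column $j$, set
$$\tau(x)=(-1)^i(x-i),\quad p(x)=p_i\qquad\text{for }|x-i|\le\tfrac14,$$
$$\sigma(y)=(-1)^j(y-j),\quad q(y)=q_j\qquad\text{for }|y-j|\le\tfrac14.$$
At the ends, set
$$\tau(-1)=-L,\quad\tau(2N+1)=L,\quad\sigma(\pm L)=\tfrac14,\quad p(-1)=p(2N+1)=q(\pm L)=0.$$
Interpolate linearly on the remaining intervals. On those intervals $|\tau|\ge\frac14$ and $|\sigma|=\frac14$. Also $\sigma>0$ outside $[1,2N]$, and $p,q$ take values in $[0,2N]$.

Consider the plane vectors
$$A(x,y)=\big(\tau(x),\ p(x)-y\big),\qquad B(x,y)=\big(x-q(y),\ -\sigma(y)\big).$$
They have three properties.

**(a)** $A$ vanishes exactly at the points $(i,p_i)$. The vector $B$ vanishes exactly at the points $(q_j,j)$, which are the points $(i,p_i)$ with $i\ne i^*$.

**(b)** If $|A|,|B|\le\varepsilon$, then $B=\pm A$. Indeed, $x=i+\xi$ and $y=j+\zeta$ for a row $i$ and a column $j$, with $|\xi|,|\zeta|\le\varepsilon$. The inequality $|p_i-y|\le\varepsilon$ forces $p_i=j$. Hence $q_j=i$, and $i,j$ have the same parity. So $A=((-1)^i\xi,-\zeta)$ and $B=(-1)^iA$.

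**(c)** If $B=(0,b)$ with $b\ge0$, then $2|A|+|B|<R$. Indeed, $y\in[1,2N]$ and $x=q(y)\in[0,2N]$, so $|A|\le2N+\frac14$ and $|B|\le\frac14$.

We now build a fixed disk in $\mathbb R^2\times\mathbb R^2$ that detects only the unpaired zero of $A$. Its middle part is a piecewise linear form of the usual smoothing of two planes meeting at a point.

Let $e(\theta)$ be the unit vector at angle $\theta$ degrees. Put
$$w_{r,\ell}=\rho_r\,e(150+120\ell),\qquad(\rho_1,\rho_2,\rho_3,\rho_4)=(\varepsilon/3,\ 2\varepsilon/3,\ \varepsilon,\ L),$$
with $\ell$ taken modulo 3. Call the three points with a given $r$ *ring $r$*. Let $K$ be the triangle spanned by ring 4. Triangulate it, using 13 vertices, by the central triangles $\{0,w_{1,\ell},w_{1,\ell+1}\}$ and the triangles
$$\{w_{r,\ell},w_{r,\ell+1},w_{r+1,\ell}\},\qquad\{w_{r,\ell+1},w_{r+1,\ell},w_{r+1,\ell+1}\}\qquad(r=1,2,3).$$
Define $M:K\to\mathbb R^2\times\mathbb R^2$, linear on these triangles, by
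$$M(0)=(0,R\,e(90)),\qquad M(w_{1,\ell})=(R\,e(120\ell),0),\qquad M(w_{2,\ell})=(\varepsilon\,e(120\ell),0),$$
and by $M(w)=(0,w)$ on rings 3 and 4.

**Lemma 6:** The equation $(A(x,y),B(x,y))=M(w)$ has exactly one solution. It has $(x,y)=(i^*,0)$, with $w$ interior to the annulus between rings 3 and 4.

*Proof.* We consider the four parts of $K$ in turn.

On a central triangle, $M(w)=((1-t)a,\ tR\,e(90))$ with $0\le t\le1$ and $|a|\ge R/2$. A solution would have $2|A|+|B|\ge R$, contrary to (c).

Between rings 1 and 2, a solution would have $B=0$. It would also have $A\ne0$, since $A$ has positive inner product with $e(120\ell+60)$ for the appropriate $\ell$. This contradicts (a).

Between rings 2 and 3, a solution would have $|A|,|B|\le\varepsilon$, with $A$ and $B$ not both zero. By (b), both would be nonzero and parallel. Measure their directions from the angle $120\ell$. On a triangle of the first kind, $A$ has angle in $[0,120]$ and $B$ has angle $150$. On one of the second kind, $A$ has angle $120$ and $B$ has angle in $[150,270]$. In both cases the difference lies in $[30,150]$, a contradiction.

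Between rings 3 and 4, the equation says $A=0$ and $B=w\ne0$. By (a), $(x,y)=(i^*,0)$, and so $w=(i^*-q(0),-\frac14)$. Since $\varepsilon<|w|<L/2$, this point is interior to the annulus and does give a solution. ∎

On $[-1,2N+1]$ and on the prism $\Pi=[-L,L]\times K\subset\mathbb R^3$, define
$$\alpha(x)=(\tau(x),p(x),x,0),\qquad\beta(y,w)=M(w)+(0,y,q(y),\sigma(y)).$$
Then $\alpha(x)=\beta(y,w)$ is exactly the equation of Lemma 6.

Let $T_1$ divide $[-1,2N+1]$ at the points $i\pm\frac14$. It has $4N+4$ vertices.

Cut $\Pi$ at the $4N+2$ levels $y=j\pm\frac14$ and $y=\pm L$. The map $\beta$ is affine on each product of an interval between consecutive levels with a triangle of $K$. Triangulate these products compatibly and without new vertices, by the standard staircase rule for a fixed ordering of the vertices of $K$.

Choose a tetrahedron $\Delta_2$ whose interior contains the closed $2R$-neighborhood of $\Pi$. Add its four corners one at a time, joining each to the boundary triangles of the current convex hull that are strictly visible from it. This gives a triangulation $T_2$ of $\Delta_2$ with $13(4N+2)+4$ vertices. Every new edge has a corner as an endpoint. Put $\beta(u)=(0,u)\in\mathbb R\times\mathbb R^3$ at each corner $u$, and extend linearly.

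The extension creates no new intersection. At every vertex, and hence throughout $\Delta_2$,
$$|\beta(u)-(0,u)|\le R+\varepsilon+2N+\tfrac14\le2R.$$
If $\beta(u)=\alpha(x)$, then $|u|\le2R+|(p(x),x,0)|\le3R<L/2$, and so $u\in\Pi$.

The unique intersection has $x=i^*$, which is interior to an edge of $T_1$. Its parameter $u$ might lie on a triangle of $T_2$, so we perturb. Near this $u$ we have
$$\beta(y,w)=\big(0,\ y,\ w+(q(y),\sigma(y))\big),$$
a piecewise linear homeomorphism onto an open subset of $\{0\}\times\mathbb R^3$. Near $i^*$, the curve meets this hyperplane only at $x=i^*$. Away from the intersection, $|\alpha(x)-\beta(u)|$ is bounded away from zero.

Replace $\alpha$ by $\alpha+(0,\nu)$ with $\nu\in\mathbb R^3$ small. There is still exactly one intersection, and it has $x=i^*$. For $\nu$ outside finitely many planes, its parameter $u$ is interior to a tetrahedron of $T_2$. There are finitely many pairings, so one $\nu$ serves for all.

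Identify an edge $\Delta_1$, by increasing affine maps, with $[-1,2N+1]$ in the domain of $\alpha$ and with $[-L,L]$ in the first coordinate of $\mathbb R^4$. Both maps take values in $\Delta_1\times\Delta_2$. The map $\alpha_1$ fixes the ends of $\Delta_1$, the map $\beta_2$ fixes the corners of $\Delta_2$, and all other vertices are interior to their factor. So Lemma 3 applies to $T=T_1*T_2$. This triangulation of the 5-simplex has $m=56N+34$ vertices and is independent of the pairing.

Each pairing gives a nondegenerate $f$ with one fixed point, and the fixed simplex identifies $i^*$. The value of $f$ at a vertex depends on at most one $p_i$ or $q_j$. By Lemma 2, an algorithm making at most $k$ evaluations succeeds with probability at most $(k+1)/(N+1)$ on a random pairing, and hence on some pairing. This proves part 2.

For part 1, bisection on $T_1$ reads at most $\lceil\log(4N+3)\rceil$ labels. On $T_2$, use the algorithm of Section 5. First remove the corners, whose labels are forced. Every remaining edge lies in one level or joins consecutive levels. Taking $Z$ to be the middle level of $X$ at each step halves the number of levels and reads at most 13 labels. The total is at most
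$$\lceil\log(4N+3)\rceil+13\big(\lfloor\log(4N+2)\rfloor+1\big)\le14\log(8N+6)\le14\log m.\qquad∎$$

## 7. Precision and Extensions

An algorithm gains little by evaluating $f$ away from the vertices. The value at any point, together with a linear piece containing that point, is determined by $n+1$ vertex values. Up to this factor, both lower bounds hold for methods that use their own triangulations or use derivatives.

The three-dimensional bound also holds for approximate fixed points. After multiplication by 5, the paths of Section 4 have integer vertices of size $O(m)$. Two disjoint segments with such endpoints are at distance $\Omega(1/m)$, which becomes $\Omega(1/m^2)$ in $\Delta_1\times\Delta_2$. Since $\delta\ge1/m$, formula (1) shows that $|f(z)-z|\le\gamma$ implies $|2\lambda-1|=O(\gamma m)$, and then $|\alpha(s)-\beta(t)|=O(\gamma m)$. So, for a small absolute constant $c_0>0$, every $z$ with $|f(z)-z|\le c_0m^{-3}$ lies in the fixed simplex. Finding such a point deterministically also takes $k$ evaluations in the worst case.

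The adversary of Lemma 1 adapts to the algorithm, so Theorem 1 gives no bound for randomized algorithms. We leave open whether the gap of Theorem 2 occurs in dimensions three and four.
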